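# A Short Proof of Exponential Convergence for Overdamped Langevin Dynamics with Landing

Claude

*Autonomous unpublished manuscript*

## Abstract

Landing methods sample from a distribution under nonconvex constraints without projecting onto the feasible set. Jeon, Muehlebach and Tao established exponential convergence of overdamped Langevin dynamics with landing (OLLA) in 2-Wasserstein distance, treating equality, inequality and mixed constraints separately. In this paper, we derive their three theorems from one entropy inequality. A boundary-preserving flow carries the process onto the fixed feasible set, where its generator is in divergence form. No boundary integral and no derivative of the diffusion matrix then has to be estimated. The rates are unchanged, and the hypothesis on the boundary velocity is removed. Inequalities are enforced by instantaneous reflection, as in the original proofs, and we show that this convention cannot be omitted.

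## 1 Introduction

Many sampling problems have a target supported on a set $\Sigma=\{h=0,\ g\le 0\}$ onto which projection is expensive. The OLLA dynamics of Jeon, Muehlebach and Tao [1] runs a Langevin diffusion along the level sets of $h$, while a normal drift drives $h$ to zero. Their main result [1, Theorems 1–3] says that the law of this process approaches the target at the rate set by the log-Sobolev constant.

The proof in [1] follows the nearest-point projection of the process onto $\Sigma$. Its Fokker–Planck equation is expanded in Stratonovich vector fields, and the resulting error terms are bounded one at a time. With mixed constraints, the projected process also occupies a moving subset of $\Sigma$, which produces two boundary integrals. Both difficulties disappear in suitable coordinates. The contributions of this paper are the following.

- **(A fixed domain)** One flow identifies every nearby set $\{h=p,\ g\le0\}$ with $\Sigma$, including its boundary and corners. It replaces the recovery maps and the moving-boundary analysis of [1, Appendices C and G].
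- **(One entropy inequality)** A weighted Laplacian stays in divergence form under a change of variables. A three-line estimate therefore replaces the entropy computations of [1, Appendices E–G].
- **(Fewer assumptions)** The boundary-velocity assumption (M2) of [1] is not used. Exponential convergence in $W_2$ needs none of the extra assumptions (M1)–(M3).

No lemma of [1] is used.

## 2 Related Works

The closest work is [1], and we keep its outer scheme: compare the process with a point of $\Sigma$, then apply the log-Sobolev, Grönwall and Talagrand inequalities. The sequel [2] extends landing to underdamped dynamics and diffusion models. We know of no other proof of the theorems of [1]. Earlier, Zhang, Liu and Tong [3] analysed a related sampler for one equality constraint by conditioning on level sets, and obtained polynomial rates.

Our tools are classical. The flow is the one in Ehresmann's fibration argument [4], chosen tangent to the boundary. W. Zhang [5] used a flow in place of the nearest-point projection in sampling schemes on submanifolds. Pulling an equation back to a fixed domain is standard for evolving surfaces [6], and reflection in a time-dependent metric is studied in [7]. Entropy estimates for time-inhomogeneous diffusions appear in [8, 9], and our computation is of the same kind as [9, Theorem 1]. The smoothing estimate is Nash's [10]. That reflected paths avoid corners is shown by McKean's logarithmic argument [11]; see [12] for Brownian motion in a wedge.

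## 3 Preliminaries & Notations

Let $f:\mathbb R^d\to\mathbb R$, $h:\mathbb R^d\to\mathbb R^m$ and $g:\mathbb R^d\to\mathbb R^l$ be smooth. Put
$$S_p=\{x: h(x)=p,\ g(x)\le0\},\qquad \Sigma=S_0,\qquad \operatorname{int}\Sigma=\Sigma\cap\{g<0\}.$$
The target is the probability measure $d\mu=\rho_\Sigma\,d\sigma_\Sigma$, where $\rho_\Sigma\propto e^{-f}$ and $\sigma_\Sigma$ is surface measure. We write $\mathsf{KL}(\nu)$ for the relative entropy of $\nu$ with respect to $\mu$. We take $n=d-m\ge1$, since otherwise $\Sigma$ is a point and all entropies vanish.

The gradient along the manifold $\{h=0\}$ is $\nabla_\Sigma$, also at boundary points of $\Sigma$. We set $\operatorname{div}_\mu F=e^{f}\operatorname{div}_\Sigma(e^{-f}F)$, and function norms refer to $\mu$. The nearest-point projection onto $\Sigma$ is $\pi$. The laws of the process $X_t$ and of $\pi(X_t)$ are $\rho_t$ and $\tilde\rho_t$.

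**Assumptions.** We keep the labels of [1].

- **(C1)** At each $x\in\Sigma$, the gradients of the $h_i$ and of the active $g_j$ are linearly independent.
- **(C2)** $\Sigma$ is compact and connected. If $m\ge1$, then $|h(x)|\to\infty$ as $|x|\to\infty$.
- **(C3)** $M_h=\sup_{\operatorname{supp}\rho_0}|h|$ and $M_g=\sup_{\operatorname{supp}\rho_0}|g|$ are finite. They are zero when the corresponding constraints are absent.
- **(C4)** For a constant $\lambda=\lambda_{\rm LSI}>0$, probability densities $v$ satisfy $2\lambda\int v\ln v\,d\mu\le\int|\nabla_\Sigma v|^2/v\,d\mu$.

Two further assumptions concern only the mixed case $m,l\ge1$.

- **(M1)** $\pi(S_p)\subset\operatorname{int}\Sigma$ for all small $p\ne0$.
- **(M3)** The laws $\tilde\rho_t$ have densities bounded by a constant $G_1$.

For $m\ge1$, let $\kappa=\frac12\min_\Sigma\sigma_{\min}(\nabla h)$. This is at least as large as the constant $\kappa$ of [1]. For $m=0$, read $M_h/\kappa$ as $0$.

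As in [1], $\delta>0$ is a sufficiently small width depending only on $h$ and $g$. The letter $K$ denotes constants that may change from line to line. They depend only on $f,g,h,\lambda$, and on $G_1$ where (M3) is used.

**The dynamics.** Fix $\alpha,\epsilon>0$. Let $J$ stack $h$ and the functions $g_j+\epsilon$ for those inequalities that the path has not yet satisfied. Put $G=\nabla J\nabla J^T$ and $\Pi=I-\nabla J^TG^{-1}\nabla J$. OLLA is
$$dX_t=-\big[\Pi\nabla f+\alpha\nabla J^TG^{-1}J\big]dt+\sqrt2\,\Pi\circ dW_t-\sum_j\Pi\nabla g_j\,dk^j_t. \tag{1}$$
Once $g_j(X_t)\le0$, this inequality is maintained by a continuous, adapted, nondecreasing process $k^j$, which grows only when $g_j(X_t)=0$. As in [1], a solution for all times is taken as given.

Since $\nabla J\,\Pi=0$, the chain rule gives $dJ=-\alpha J\,dt$. Hence
$$h(X_t)=e^{-\alpha t}h(X_0),\qquad g(X_t)\le0\ \text{ for }\ t\ge t_g:=\frac1\alpha\ln\frac{M_g+\epsilon}{\epsilon}. \tag{2}$$
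After time $t_g$ we have $J=h$. We use only (2) and the equation after $t_g$.

**Remark 1 (The reflection term).** The SDE displayed in [1] has no $dk^j$ term and only switches its coefficients on $\{g_j\ge 0\}$. The proofs there treat the boundary as instantaneously reflecting, with zero flux [1, Appendices D and F]. Equation (1) makes that convention explicit. For $l=0$ the two equations coincide.

When $\partial\Sigma\neq\emptyset$, the reflection term is necessary. Suppose that a solution of the switching equation satisfied (2) and converged weakly to $\mu$. For smooth $\varphi$, the Itô drift of $\varphi(X_t)$ is bounded near $\Sigma$. It is continuous at points of $\operatorname{int}\Sigma$, where it equals $\operatorname{div}_\mu\nabla_\Sigma\varphi$. Therefore
$$\frac d{dt}\mathbb E\varphi(X_t)\longrightarrow\int_\Sigma\operatorname{div}_\mu\nabla_\Sigma\varphi\,d\mu=\int_{\partial\Sigma}\partial_{\mathbf n}\varphi\;\rho_\Sigma\,d\sigma_{\partial\Sigma}.$$
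The limit is nonzero for suitable $\varphi$, although $\mathbb E\varphi(X_t)$ stays bounded. This is a contradiction. The same phenomenon occurs for sticky Brownian motion [13].

## 4 Main results

### 4.1 Straightening of OLLA via a Boundary-Preserving Flow

By (C1), one can change $h$ at a prescribed velocity while keeping the active inequality constraints fixed. Integrating such a velocity field identifies the nearby sets $S_p$ with $\Sigma$.

**Lemma 1 (Straightening).** *Assume (C1) and (C2). There are diffeomorphisms $\Psi_p$ of $\mathbb R^d$, jointly smooth in $(p,x)$, with $\Psi_p^{-1}=\Psi_{-p}$ and $|\Psi_p(x)-x|\le K|p|$, such that for $|p|\le3\delta$,*
$$\Psi_p(\Sigma)=S_p,\qquad h\circ\Psi_p=h+p\ \text{ near }\Sigma,\qquad g_j\circ\Psi_p=g_j\ \text{ near }\{g_j=0\}.$$

Suppose for now that $h(X_0)=p_0$ is deterministic. Fix $t_0\ge t_g$ with $M_he^{-\alpha t_0}\le3\delta$. For $t\ge t_0$, define
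$$p_t=e^{-\alpha t}p_0,\qquad r_t=|p_t|,\qquad Z_t=\Psi_{-p_t}(X_t)\in\Sigma.$$

**Proposition 1 (Generator of the straightened process).** *For smooth $\chi(t,y)$, up to a local martingale,*
$$d\chi(t,Z_t)=(\partial_t+\mathcal L_t)\chi\,dt-\sum_j\langle A_t\nabla_\Sigma g_j,\nabla_\Sigma\chi\rangle\,dk_t^j, \tag{3}$$
*where $\mathcal L_t\chi=\operatorname{div}_\mu(A_t\nabla_\Sigma\chi)+\langle b_t,\nabla_\Sigma\chi\rangle$. The coefficients are smooth, $A_t$ is symmetric, and*
$$\|A_t-I\|\le K_0r_t,\qquad |b_t|\le K(1+\alpha)r_t, \tag{4}$$
*with $K_0$ depending only on $h$ and $g$.*

We decrease $\delta$ so that $3\delta(K_0+1)\le\frac12$. The density $v_t$ of $Z_t$ with respect to $\mu$ solves the no-flux Fokker–Planck equation associated with (3):
$$\langle\partial_tv,\chi\rangle=-\int_\Sigma\langle A_t\nabla_\Sigma v-v\,b_t,\nabla_\Sigma\chi\rangle\,d\mu\qquad\text{for all }\chi\in H^1(\Sigma). \tag{5}$$
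This is standard for a smooth boundary. Appendix D proves it in the presence of corners as well.

### 4.2 Non-asymptotic Convergence Analysis

Testing (5) against $\ln v$ gives entropy dissipation up to an error of order $r_t$. Testing it against $v$ bounds the entropy independently of the initial law, which allows us to average over $h(X_0)$. The projection $\pi$ enters the entropy only through a Jacobian. These observations give the following theorem, proved in Appendix C.

**Theorem 1 (Convergence of OLLA in all three scenarios).** *Assume (C1)–(C4), and in the mixed case also (M1) and (M3). Let*
$$t_{\rm cut}\ge\max\Big\{\frac1\alpha\ln\frac{M_g+\epsilon}{\epsilon},\ \frac1\alpha\ln\frac{M_h}{\delta}\Big\},$$
*with $t_{\rm cut}\ge1/\alpha$ if $l=0$. Then, for all $t\ge t_{\rm cut}$,*
$$W_2(\rho_t,\mu)\le\frac{M_h}{\kappa}e^{-\alpha t}+\sqrt{\frac2\lambda\,\mathsf{KL}(\tilde\rho_t)} \tag{6}$$
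*and*
$$\mathsf{KL}(\tilde\rho_t)\le e^{-2\lambda(t-t_{\rm cut})}\Big[\mathsf{KL}(\tilde\rho_{t_{\rm cut}})+C_0+C_1M_h\int_{t_{\rm cut}}^te^{2\lambda(s-t_{\rm cut})}e^{-\alpha s}\,ds\Big]. \tag{7}$$
*Here $C_1=K(1+\alpha)^2$ and $C_0=K(1+\alpha)$. If $h(X_0)$ is deterministic, one can take $C_0=0$.*

For $\alpha>2\lambda$, set $C_6=C_1M_h+C_0(\alpha-2\lambda)e^{\alpha t_{\rm cut}}$. Then (7) gives
$$\mathsf{KL}(\tilde\rho_t)\le e^{-2\lambda(t-t_{\rm cut})}\Big[\mathsf{KL}(\tilde\rho_{t_{\rm cut}})+\frac{C_6e^{-\alpha t_{\rm cut}}}{\alpha-2\lambda}\Big]. \tag{8}$$

**Equality-Only Scenario.** Theorem 1 of [1] consists of (6) and (8), with the right side of (8) multiplied by
$$\exp\Big(\frac{2\lambda C_5}{\alpha}\big(e^{-\alpha t_{\rm cut}}-e^{-\alpha t}\big)\Big)\ge1.$$
Its cutoff is at least $\alpha^{-1}\ln C_5>1/\alpha$, because $C_5\ge4$ there. That cutoff is printed with $\ln\delta$ where the mixed theorem has $\ln(M_h/\delta)$. The printed version is also admissible if one takes $C_5\ge\max\{4,M_h/\delta\}$.

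**Inequality-Only Scenario.** Here $M_h=C_0=0$ and $\tilde\rho_t=\rho_t$. With $t_{\rm cut}=t_g$, inequalities (6) and (7) are exactly Theorem 2 of [1].

**Mixed Scenario.** Theorem 3 of [1] has an admissible cutoff. Its bound is (8) with a factor of the same kind and further nonnegative terms inside the bracket. It therefore follows, without (M2) or the restriction $\beta\ge1$ on the exponent in (M2).

Assumptions (M1) and (M3) are needed only to state the result in terms of $\tilde\rho_t$.

**Corollary 1 (Convergence without the mixed-case assumptions).** *Assume (C1)–(C4) and $\alpha>2\lambda$. With $t_{\rm cut}$ as in Theorem 1,*
$$W_2(\rho_t,\mu)\le Ce^{-\lambda(t-t_{\rm cut})}\qquad(t\ge t_{\rm cut}),$$
*where $C$ depends only on $f,g,h,\lambda,\alpha$.*

## 5 Conclusion & Future works

After straightening, OLLA is a reflected Langevin diffusion on $\Sigma$ with an exponentially small perturbation in divergence form. One entropy estimate then covers all three types of constraints. Our results concern continuous time. In view of Remark 1, it would be useful to determine how $\alpha\epsilon$ must grow as the step size shrinks for the Euler scheme of [1] to approximate (1).

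## A Standard Results

By (C1) and (C2), $\Sigma$ is a compact manifold with corners. Besides Itô calculus, we use the following facts.

**(S1) Tubular neighborhoods [14, Chapter 6].** There is a smooth map $\pi_0$ from a neighborhood of $\Sigma$ to $\{h=0\}$ such that $\pi_0(y+\nu)=y$ for every $y\in\Sigma$ and every sufficiently short $\nu$ normal to $\{h=0\}$ at $y$.

**(S2) Projected noise [15, Chapter 3].** If $\Pi$ is the tangent projector of a submanifold of $\mathbb R^d$, then $\sum_k(\Pi e_k\cdot\nabla)^2$ is its Laplace–Beltrami operator.

**(S3) Nash's inequality [10].** For $u\in H^1(\Sigma)$,
$$\|u\|_2^{2+4/n}\le K\big(\|\nabla_\Sigma u\|_2^2+\|u\|_2^2\big)\|u\|_1^{4/n}.$$
The Euclidean inequality transfers to $\Sigma$ by a finite partition of unity and even reflection in charts.

**(S4) The Otto–Villani theorem [16, 17].** Let $\mu$ be a compactly supported probability measure on $\mathbb R^d$, possibly singular. Suppose that $\operatorname{Ent}_\mu(u^2)\le\frac2\lambda\int|\nabla u|^2d\mu$ for all Lipschitz $u$, where $|\nabla u|$ is the local Lipschitz constant. Then $W_2(\nu,\mu)^2\le\frac2\lambda\mathsf{KL}(\nu)$ for every probability measure $\nu$. Assumption (C4) implies the hypothesis, because $|\nabla_\Sigma u|\le|\nabla u|$.

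**(S5) Linear parabolic equations.** An *energy solution* on $[s,T]$ is a weak solution in $L^2(s,T;H^1)$ whose time derivative lies in $L^2(s,T;(H^1)^*)$. It is continuous in $L^2$. It obeys the chain rule $\frac d{dt}\int\Phi(v)\,d\mu=\langle\partial_tv,\Phi'(v)\rangle$ whenever $\Phi'$ is Lipschitz.

For bounded, uniformly elliptic coefficients, every $L^2$ initial value has a unique energy solution (Lions' theorem; see [18]). For smooth coefficients, this solution is smooth in the interior and up to smooth parts of the boundary carrying the conormal condition. Smoothness extends to the initial time for data in $C_c^\infty(\operatorname{int}\Sigma)$ [19, Chapters III–IV]. Existence and regularity are used only in Appendix D.

## B Proof of Geometric Properties

### B.1 Proof of Lemma 1

Fix $y\in\Sigma$. By (C1), on a small ball around $y$ there is a smooth $d\times m$ matrix field $E_y$ with
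$$\nabla h\,E_y=I_m,\qquad \nabla g_j^TE_y=0\quad\text{for every }j\text{ active at }y.$$
Shrink the ball so that the other $g_j$ are negative on its closure. Gluing finitely many of these fields by a partition of unity gives a smooth, compactly supported field $E$. For some $\eta>0$ it satisfies
$$\nabla h\,E=I_m\ \text{ on a neighborhood }U\text{ of }\Sigma,\qquad \nabla g_j^TE=0\ \text{ on }\{g_j>-\eta\}\ \text{ for each } j.$$

Let $\Psi_p$ be the time-one flow of $x\mapsto E(x)p$. Then $\Psi_p^{-1}=\Psi_{-p}$, and orbits have speed at most $K|p|$. The function $g_j$ is constant on every orbit that meets $\{g_j>-\eta\}$, so the flow preserves $\{g\le0\}$.

By (C2), $\sup_{x\in S_p}\operatorname{dist}(x,\Sigma)\to0$ as $p\to0$. For small $p$, orbits starting near $\Sigma$, and in particular in $S_p$, thus stay in $U$ for times in $[-1,1]$. Along them $h$ has velocity $p$. Hence $\Psi_p(\Sigma)\subset S_p$ and $\Psi_{-p}(S_p)\subset\Sigma$. ∎

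In particular, (C1) also holds on $S_p$ for $|p|\le3\delta$.

### B.2 Proof of Proposition 1

By (S2), the generator of $X$ on $S_p$ is $L_p+V\cdot\nabla$. Here $V=-\alpha\nabla h^TG^{-1}h$, and $L_p$ is the weighted Laplacian for the induced metric and the measure $e^{-f}\sigma_{S_p}$.

Under $\Psi_p:\Sigma\to S_p$, this metric pulls back to $\langle A^{-1}\cdot,\cdot\rangle$ and this measure to $w\,e^{-f}\sigma_\Sigma$, where
$$A=\big((D\Psi_p)^*D\Psi_p\big)^{-1},\qquad w=e^{f-f\circ\Psi_p}(\det A)^{-1/2},$$
and $D\Psi_p$ is restricted to the tangent space of $\{h=0\}$. Thus $L_p$ pulls back to
$$w^{-1}\operatorname{div}_\mu(wA\nabla_\Sigma\chi)=\operatorname{div}_\mu(A\nabla_\Sigma\chi)+\langle A\nabla_\Sigma\ln w,\nabla_\Sigma\chi\rangle.$$
On the face $\{g_j=0\}$, the gradient $\Pi\nabla g_j$ pulls back to $A\nabla_\Sigma g_j$.

The smooth map $R(x)=\Psi_{-h(x)}(x)$ sends a neighborhood of $\Sigma$ into $\{h=0\}$ and inverts $\Psi_p$ on $S_p$. Itô's formula for $\chi(t,R(X_t))$ therefore gives (3), with $p=p_t$ and
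$$b=A\nabla_\Sigma\ln w+(DR\,V)\circ\Psi_p.$$
Finally, $A$ and $w$ are smooth in $(p,y)$ and equal $I$ and $1$ at $p=0$, while $|V|\le K\alpha|p|$ on $S_p$. Compactness gives (4). ∎

### B.3 The Nearest-Point Projection

**Lemma B.1 (Change of variables).** *Assume (C1), (C2), and in the mixed case (M1). There is a smooth function $\psi$ on $\{|p|\le3\delta\}\times\Sigma$, with $\psi(0,\cdot)=0$, such that the following hold for $|p|\le\delta$.*

1. *$|x-\pi(x)|\le|p|/\kappa$ for $x\in S_p$.*
2. *The map $T_p=\pi\circ\Psi_p$ is a diffeomorphism of $\Sigma$ onto its image. It sends $v\mu$ to a measure whose density at $T_p(y)$ is $v(y)e^{\psi(p,y)}$. In particular,*
$$\mathsf{KL}\big((T_p)_\#(v\mu)\big)=\int v\,\big(\ln v+\psi(p,\cdot)\big)\,d\mu.$$

*Proof.* The case $p=0$ is trivial. Otherwise, let $y=\pi(x)$ and $\nu=x-y$. Then $|\nu|\le|x-\Psi_{-p}(x)|\le K|p|$. Since $y\in\operatorname{int}\Sigma$, the vector $\nu$ is normal to $\{h=0\}$. For small $\delta$, it follows that $\pi(x)=\pi_0(x)$ and
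$$|p|=|h(y+\nu)|\ge2\kappa|\nu|-K|\nu|^2\ge\kappa|\nu|.$$

So $T_p=\pi_0\circ\Psi_p$, and this formula defines $T_p$ smoothly for $|p|\le3\delta$. On $\Sigma$ we have $T_p-\mathrm{id}=\pi_0\circ\Psi_p-\pi_0$, which has Lipschitz constant at most $K|p|$. Hence $T_p$ is an embedding for small $\delta$. The change-of-variables formula gives the claim with
$$\psi(p,y)=f(T_py)-f(y)-\ln|\det DT_p(y)|.\qquad∎$$

## C Proof of Theoretical Results

In the next two lemmas, $v$ is an energy solution of (5) on $[s,T]$, where $s\ge t_0$, and each $v_t$ is a probability density.

### C.1 Upper Bound of the $L^2$ Norm

**Lemma C.1 (Smoothing).** *For $t>s$, we have $\|v_t\|_2^2\le K\big[(1+\alpha)^2+(t-s)^{-1}\big]^{n/2}$.*

*Proof.* Test (5) against $v$. Since $A_t\ge\frac12I$, Young's inequality gives
$$\frac d{dt}\|v\|_2^2\le-\tfrac12\|\nabla_\Sigma v\|_2^2+K(1+\alpha)^2\|v\|_2^2.$$
By (S3), $z=\|v\|_2^{4/n}$ satisfies $z'\le-z^2/K+K(1+\alpha)^2z$. Whenever $z\ge2K^2(1+\alpha)^2$, it is decreasing and $(1/z)'\ge1/(2K)$. Hence $z(t)\le\max\{2K^2(1+\alpha)^2,\ 2K/(t-s)\}$. ∎

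### C.2 Upper Bound of the Entropy

Let $\psi$ be either zero or the function in Lemma B.1, and put
$$H(t)=\int v_t\big(\ln v_t+\psi(p_t,\cdot)\big)\,d\mu.$$

**Lemma C.2 (Entropy inequality).** *The function $H$ is absolutely continuous, and*
$$H'\le-2\lambda H+Kr_t\big((1+\alpha)^2+|H|\big).$$
*Consequently, if $|H|\le K(1+\alpha)$ on $[s,T]$, or if $p_0=0$, then*
$$H(t)\le e^{-2\lambda(t-s)}H(s)+K(1+\alpha)^2\int_s^te^{-2\lambda(t-u)}r_u\,du. \tag{9}$$

*Proof.* Let $\mathcal I=\int|\nabla_\Sigma v|^2/v\,d\mu$. By Cauchy–Schwarz, $\int|\nabla_\Sigma v|\,d\mu\le\sqrt{\mathcal I}$. Also $|\psi|+|\nabla_\Sigma\psi|\le Kr_t$. Testing (5) against $\ln v+\psi$ and using (4), we obtain
$$
\begin{aligned}
H'&=-\int\Big\langle A_t\nabla_\Sigma v-vb_t,\ \frac{\nabla_\Sigma v}{v}+\nabla_\Sigma\psi\Big\rangle d\mu-\alpha\int v\,\langle\nabla_p\psi,p_t\rangle\,d\mu\\
&\le-(1-K_0r_t)\,\mathcal I+K(1+\alpha)\,r_t\,\big(\sqrt{\mathcal I}+1\big)\\
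&\le-\big(1-(K_0+1)r_t\big)\,\mathcal I+K(1+\alpha)^2r_t .
\end{aligned}
$$
The factor $1-(K_0+1)r_t$ is at least $\frac12$, and (C4) gives $\mathcal I\ge2\lambda(H-Kr_t)$. This proves the differential inequality, and Grönwall's lemma gives (9).

To justify the test function, first use $\ln(v+\eta)$ with $\eta>0$, which (S5) permits. The same estimate bounds $\iint|\nabla_\Sigma v|^2/(v+\eta)\,d\mu\,dt$ uniformly for $\eta\le1$. By monotone convergence, $\mathcal I$ is integrable in time. Dominated convergence then gives the first line above in integrated form. ∎

### C.3 Proof of Theorem 1

Couple $X_t$ with $\pi(X_t)$. By (2) and Lemma B.1, $W_2(\rho_t,\tilde\rho_t)\le M_he^{-\alpha t}/\kappa$. The triangle inequality and (S4) give (6). It remains to prove (7).

**No equality constraints.** Take $t_0=t_{\rm cut}$. Here $Z=X$ and $r_t=0$. We may assume that $\rho_{t_0}=u\mu$ has finite entropy. If $u$ is bounded, (9) is the claim.

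Otherwise, condition on $\{u(X_{t_0})\le N\}$. The conditioned process solves the same equation after $t_0$. As $N\to\infty$, its initial entropy tends to $\mathsf{KL}(\rho_{t_0})$, and its law at time $t$ tends to $\rho_t$ in total variation. Lower semicontinuity of entropy gives (7).

**A uniform bound for $m\ge1$.** Take $t_0=\max\{t_g,\ \alpha^{-1}\ln(M_h/(3\delta))\}\le t_{\rm cut}$. Condition on $h(X_0)$, and form $H$ from the conditional density of $Z_t$ and the function $\psi$ of Lemma B.1. For $t\ge t_{\rm cut}$, $H(t)$ is the entropy of the conditional law of $\pi(X_t)$. By convexity,
$$\mathsf{KL}(\tilde\rho_t)\le\mathbb E\,H(t), \tag{10}$$
with equality when $h(X_0)$ is deterministic.

Jensen's inequality gives $0\le\int v\ln v\,d\mu\le\ln\|v\|_2^2$. Lemma C.1, with $s\downarrow t_0$, then yields
$$|H(t)|\le K(1+\alpha)\qquad\text{for }t\ge t_0+(1+\alpha)^{-2}. \tag{11}$$
We also have
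$$\mathsf{KL}(\tilde\rho_t)\le K(1+\alpha)\qquad\text{for all }t\ge t_{\rm cut}. \tag{12}$$
For $l\ge1$ this follows from (M3). For $l=0$ it follows from (10) and (11), because $t_{\rm cut}\ge t_0+1/\alpha$.

**Deterministic $h(X_0)$.** The density $v_{t_{\rm cut}}$ lies in $L^2$. For $l=0$ this holds because $t_{\rm cut}>t_0$, and for $l\ge1$ it follows from (M3) and Lemma B.1. By (12), we may apply (9) with $s=t_{\rm cut}$. This is (7) with $C_0=0$.

**Random $h(X_0)$.** Let $s=t_{\rm cut}+1$. By (11), inequality (9) applies conditionally from time $s$. Averaging and using (10) gives, for $t\ge s$,
$$\mathsf{KL}(\tilde\rho_t)\le K(1+\alpha)e^{-2\lambda(t-s)}+K(1+\alpha)^2M_h\int_s^te^{-2\lambda(t-u)}e^{-\alpha u}\,du. \tag{13}$$
On $[t_{\rm cut},s]$, use (12). Together these give (7) with $C_0=Ke^{2\lambda}(1+\alpha)$. ∎

### C.4 Proof of Corollary 1

Take $\psi=0$. The derivation of (13) now bounds the entropy of the law of $Z_t$, and it uses neither (M1) nor (M3). Since $\alpha>2\lambda$ and $M_he^{-\alpha t_{\rm cut}}\le\delta$, this entropy is at most $Ce^{-2\lambda(t-t_{\rm cut})}$ for $t\ge t_{\rm cut}+1$.

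By Lemma 1, $|X_t-Z_t|\le K\delta e^{-\alpha(t-t_{\rm cut})}$. The triangle inequality and (S4) give the claim for these times. On $[t_{\rm cut},t_{\rm cut}+1]$, both $\rho_t$ and $\mu$ are supported in a fixed bounded set, so it suffices to enlarge $C$. ∎

## D Justification of the Fokker–Planck Equation

This appendix verifies the passage from (3) to (5), so that no regularity of the law has to be assumed. As in Section 4.1, $h(X_0)$ is deterministic.

**Proposition D.1.** *For every $s>t_0$, the law of $Z_s$ has an $L^2$ density. Starting from any time $s\ge t_0$ at which it has such a density, the law evolves as the energy solution of (5).*

*Proof.* **Step 1: the boundary and the corners.** The quadratic variation of $g_j(X)$ has rate $2|\Pi\nabla g_j|^2$, which is positive on $\{g_j=0\}$. By the occupation-times formula, $X$ spends zero time there. Hence $\mathbb P(Z_s\in\partial\Sigma)=0$ for almost every $s$.

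Let $\Gamma\subset\Sigma$ be the set where at least two inequalities are active. We show that $Z$ avoids $\Gamma$ after $t_0$. Fix a set $B$ of at least two indices. Near $\{g_B=0\}$, (C1) allows us to define
$$Q=g_B^T\big(\nabla g_B\,\Pi\,\nabla g_B^T\big)^{-1}g_B\asymp|g_B|^2.$$
The generator $\mathcal G$ of $X$ is $\operatorname{Tr}(\Pi\nabla^2)$ plus a bounded drift. Differentiation gives
$$\mathcal GQ=2|B|+O(\sqrt Q),\qquad|\Pi\nabla Q|^2=4Q+O(Q^{3/2}),\qquad\langle\Pi\nabla g_j,\nabla Q\rangle=2g_j+O(Q)\quad(j\in B).$$
Thus $F=\ln Q+c\sqrt Q$ satisfies
$$\mathcal GF=\frac{2|B|-4}{Q}+\frac{c(|B|-1)+O(1)}{\sqrt Q}+O(c)\ge0$$
for a large constant $c$ and small $Q>0$. For $j\in B$, the reflection derivative $\langle\Pi\nabla g_j,\nabla F\rangle$ is bounded on $\{g_j=0\}$.

While $Q(X)$ is small and positive and the other constraints are inactive, $F(X)$ is therefore a continuous local martingale plus a term that is pathwise bounded below on bounded time intervals. A continuous local martingale is a time-changed Brownian motion, so it cannot tend to $-\infty$. Hence $Q(X)$ cannot reach zero during such an interval.

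Apply this from every rational time and for every $B$. It rules out a first entrance into $\Gamma$ from outside, as one sees by taking $B$ to be the active set at the entrance point. Since $Z$ is outside $\Gamma$ at times arbitrarily close to $t_0$, it avoids $\Gamma$ on $(t_0,\infty)$ almost surely.

**Step 2: duality.** Let $u\in L^2$ be a probability density, and let $v$ be the energy solution of (5) with $v_s=u$. Testing against $1$ and against the negative part of $v$ shows that $v$ remains a probability density.

Fix $T>s$ and $\chi\in C_c^\infty(\operatorname{int}\Sigma)$. Let $\varphi$ be the energy solution on $[t_0,T]$ of the adjoint problem
$$(\partial_t+\mathcal L_t)\varphi=0,\qquad\langle A_t\nabla_\Sigma g_j,\nabla_\Sigma\varphi\rangle=0\ \text{ on }\{g_j=0\},\qquad\varphi_T=\chi.$$
The two weak formulations give
$$\int\varphi_s\,u\,d\mu=\int\chi\,v_T\,d\mu. \tag{14}$$
Since $u$ is arbitrary, $\|\varphi_s\|_\infty\le\|\chi\|_\infty$. By Lemma C.1, also $\|\varphi_s\|_\infty\le C_{s,T}\|\chi\|_2$.

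By (S5), $\varphi$ is smooth away from $\Gamma$. If $\mathbb P(Z_s\in\partial\Sigma)=0$, then (3) and Step 1 show that $\varphi(t,Z_t)$ is a bounded local martingale on $[s,T]$. Hence
$$\mathbb E\chi(Z_T)=\mathbb E\varphi_s(Z_s). \tag{15}$$
Almost every $s$ qualifies, so $|\mathbb E\chi(Z_T)|\le C_{s,T}\|\chi\|_2$. The law of $Z_T$ thus has an $L^2$ density on $\operatorname{int}\Sigma$. By Step 1, this is its whole law for almost every $T$.

Now let $s\ge t_0$ be any time at which $Z_s$ has an $L^2$ density $u$. Equations (14) and (15) give $\mathbb E\chi(Z_T)=\int\chi v_T\,d\mu$ for every $T>s$. Since $v_T$ has mass one, $v_T\mu$ is the law of $Z_T$. Such times $s$ accumulate at $t_0$, which completes the proof. ∎
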